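# A Short Proof of Consistency for the Meerschaert–Scheffler Moment Estimator

Claude

*Autonomous unpublished manuscript*

Suppose that independent, identically distributed random vectors are attracted to a full operator stable law with no normal component. Meerschaert and Scheffler showed that the eigenvectors of the uncentered sample covariance matrix recover, in probability, the subspaces belonging to the lightest and heaviest tails, and all of the tail subspaces when there are at most three. This paper gives a short proof, based on comparing a trace with a determinant. It needs neither a limit law for the sample covariance matrix nor the spectral decomposition theorem. The same argument gives almost sure convergence, with a rate, for any number of tail subspaces.

AMS subject classifications: 62F12, 62H12, 60E07, 60F15.

Key words and phrases: operator stable laws; generalized domains of attraction; sample covariance matrix; heavy tails.

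## 1. INTRODUCTION

The number of finite moments of a heavy tailed random vector can depend on the direction in which it is measured. For example, let $X=(U,V)$ have independent stable components with indices $3/2$ and $1$. The projection of $X$ onto the first axis has a mean, and the projection onto any other line has none. After an unknown rotation, the exceptional line must be found from the data. Meerschaert and Scheffler [10] show that the eigenvectors of the sample covariance matrix locate such directions, and they apply this method to exchange rates. Their main result, Theorem 3 of [10], treats the two extreme tail indices in general, and all of the indices when at most three are distinct. They conjecture that this restriction can be removed.

Becker-Kern and Pap [3] extend the estimation method to operator selfsimilar processes. Abry and Didier [1] study a wavelet version for operator fractional Brownian motion. They obtain eigenvalue asymptotics from a two-sided matrix comparison, and eigenvector convergence when the Hurst eigenvalues are real and simple. Chen and Hurvich [5] use eigenvectors in a similar way to estimate fractional cointegrating subspaces.

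The proof in [10] starts from the spectral decomposition theorem of Meerschaert [8] and from an operator stable limit theorem for the sample covariance matrix. It requires the limiting random matrix to be invertible and to have a density on a suitable subspace. Five lemmas and several subsequence arguments then deal with the two ends of the spectrum.

In this paper we estimate only the diagonal and the determinant of the matrix. The strong law of large numbers bounds each diagonal entry from above. In dimension $d$, just $d$ large observations bound the determinant from below. The product of the upper bounds agrees with the lower bound up to a factor $n^{o(1)}$, where $n$ is the sample size. This forces the matrix to be comparable to a nonrandom diagonal matrix, and all of the eigenvalues and eigenvectors can then be handled at once. No result of [8] or [10] is assumed, and the conjecture follows without extra work.

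## 2. RESULTS

Let $X,X_1,X_2,\dots$ be i.i.d. on $\mathbb R^d$ and put $S_n=X_1+\cdots+X_n$. Our hypothesis throughout Sections 2 and 3 is that

$$A_nS_n+a_n\Rightarrow Y \tag{2.1}$$

for some linear operators $A_n$ and vectors $a_n$, where $Y$ is full (not concentrated on a hyperplane) and has no normal component. This is the hypothesis of [10], where such limits are called nonnormal.

A prime denotes the transpose. Let

$$M_n=X_1X_1'+\cdots+X_nX_n'$$

have eigenvalues $\lambda_{n1}\le\cdots\le\lambda_{nd}$, and let $\theta_{n1},\dots,\theta_{nd}$ be any corresponding orthonormal eigenvectors.

The theorems are numbered as in [10]. The first, which goes back to Meerschaert [8], defines the quantities to be estimated.

**THEOREM 1.** *Under the above hypothesis there are an orthonormal basis $x_1,\dots,x_d$ and numbers $2>\rho_1\ge\cdots\ge\rho_d>0$ with the following property. For $\theta\neq0$ put $\rho(\theta)=\min\{\rho_i:\langle\theta,x_i\rangle\ne0\}$. Then $E|\langle X,\theta\rangle|^r$ is finite for $0<r<\rho(\theta)$ and infinite for $r>\rho(\theta)$.*

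**THEOREM 2.** *Under the same hypothesis, $2\log n/\log\lambda_{ni}\to\rho_i$ almost surely for $i=1,\dots,d$.*

Let $\alpha_1>\cdots>\alpha_p$ be the distinct values of the $\rho_i$. Let $\pi_j$ and $\pi_{nj}$ be the orthogonal projections onto

$$V_j=\operatorname{span}\{x_i:\rho_i=\alpha_j\}\quad\text{and}\quad V_{nj}=\operatorname{span}\{\theta_{ni}:\rho_i=\alpha_j\}.$$

The $\alpha_j$ are the values of the function $\rho(\theta)$, and $V_1\oplus\cdots\oplus V_j$ consists of zero and the vectors with $\rho(\theta)\ge\alpha_j$. Hence the $\rho_i$ and the $V_j$ depend only on the law of $X$, and not on the basis chosen in Theorem 1. The main result is the following.

**THEOREM 3.** *Under the same hypothesis, and for any $p$, we have $\pi_{nj}\to\pi_j$ almost surely for all $j=1,\dots,p$. If $p\ge2$ and $\gamma_j=\min_{l\ne j}|1/\alpha_j-1/\alpha_l|$, then almost surely*

$$\|\pi_{nj}-\pi_j\|=O(n^{\varepsilon-\gamma_j})\quad\text{for every }\varepsilon>0.$$

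Theorem 3 of [10] asserts convergence in probability for $j=1$ and $j=p$, and for all $j$ when $p\le3$, so it is contained in this statement. The restriction on $p$ also disappears from the estimate of the index function.

**THEOREM 4.** *Under the same hypothesis, put $\hat\rho_n(\theta)=2\log n/\log\lambda_{ni}$ with $i=\max\{l:\langle\theta,\theta_{nl}\rangle\ne0\}$, and let $I_n=\sum_j\pi_{nj}\pi_j$. Then almost surely $I_n\to I$ and $\hat\rho_n(I_n\theta)\to\rho(\theta)$ for every $\theta\ne0$.*

## 3. PROOFS

Write $Z_k\rightsquigarrow Y$ if $Z_k+c_k\Rightarrow Y$ for some nonrandom vectors $c_k$. We use three classical facts.

**(A)** *Convergence of types* (Billingsley [4]). The linear operators $K$ for which $KY$ is distributed as a translate of $Y$ form a compact group $\mathscr K$. If $Z_k\rightsquigarrow Y$ and $C_kZ_k\rightsquigarrow Y$ for linear operators $C_k$, then the distance from $C_k$ to $\mathscr K$ tends to zero.

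**(B)** *Exponents* (Sharpe [14]; see also Jurek and Mason [7]). The law of $Y$ is infinitely divisible. There is an operator $B$ such that $2^{-B}(Y_1+Y_2)$ is distributed as a translate of $Y$, where $Y_1,Y_2$ are independent copies of $Y$. The real parts $b_1\le\cdots\le b_d$ of the eigenvalues of $B$ are at least $1/2$, and they exceed $1/2$ when there is no normal component.

**(C)** *The convergence criterion for triangular arrays* (Rvačeva [13]; see also [11, Chapter 3]). Let $\phi$ be the Lévy measure of $Y$. If $N_k\to0$ are linear operators with $N_kS_{2^k}\rightsquigarrow Y$, then $2^kP[N_kX\in U]\to\phi(U)<\infty$ for every Borel set $U$ bounded away from the origin with $\phi(\partial U)=0$.

Set $\rho_i=1/b_i$ and $\tau=b_1+\cdots+b_d=\operatorname{tr}B$. The first two lemmas construct the basis $x_i$. Lemma 1 is a dyadic form of the regularly varying norming of Meerschaert [9].

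**LEMMA 1.** *There are invertible operators $N_k$ such that $N_kS_{2^k}\rightsquigarrow Y$ and $N_{k+1}N_k^{-1}\to2^{-B}$.*

*Proof.* Since $Y$ is full, $A_n$ is invertible for large $n$, and we may assume this for all $n$. Put $N_0=A_1$. Given $N_k$, choose $N_{k+1}$ in the compact set $\mathscr KA_{2^{k+1}}$ so that $C_k=N_{k+1}N_k^{-1}2^B$ is as close as possible to $I$. Then $N_kS_{2^k}\rightsquigarrow Y$, by (2.1) and the compactness of $\mathscr K$.

Splitting the sum into halves shows that $Z_k=2^{-B}N_kS_{2^{k+1}}\rightsquigarrow Y$. Also $C_kZ_k=N_{k+1}S_{2^{k+1}}\rightsquigarrow Y$. By (A) there are $K_k\in\mathscr K$ with $C_k-K_k\to0$. Minimality gives $\|C_k-I\|\le\|K_k^{-1}C_k-I\|\to0$. ∎

Since $2^{-B}$ has spectral radius less than one, $N_k\to0$, and (C) applies. From (C), and by taking determinants in Lemma 1, we get

$$P[\|N_kX\|>1]=O(2^{-k}),\qquad |\det N_k|=2^{-k\tau+o(k)}. \tag{3.1}$$

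The next proof uses the fixed point method of Perron [12].

**LEMMA 2.** *There is an orthonormal basis $x_1,\dots,x_d$ such that $E|\langle X,x_i\rangle|^r<\infty$ for $0<r<\rho_i$.*

*Proof.* For $c>0$ put $T_k=2^{-ck}(N_k')^{-1}$, and let $F_c$ be the subspace of those $\theta$ for which $T_k\theta$ is bounded in $k$. We claim that $\dim F_c\ge\#\{l:b_l<c\}$ whenever $c$ is not one of the $b_l$.

By Lemma 1, $T_{k+1}=(G+R_k)T_k$, where $G=2^{-c}2^{B'}$ and $R_k\to0$. The eigenvalues of $G$ have moduli $2^{b_l-c}\neq1$. Let $Q_-$ and $Q_+=I-Q_-$ be the spectral projections of $G$ for the eigenvalues inside and outside the unit circle. Both $\|G^sQ_-\|$ and $\|G^{-s}Q_+\|$ decay geometrically as $s\to\infty$. Hence we can fix $m$ so large that, for every $v$ in the range of $Q_-$, the right side of

$$z_k=G^{k-m}v+\sum_{m\le s<k}G^{k-1-s}Q_-R_sz_s-\sum_{s\ge k}G^{k-1-s}Q_+R_sz_s$$

defines a contraction on the bounded sequences $(z_k)_{k\ge m}$ in the supremum norm. Its fixed point satisfies $z_{k+1}=(G+R_k)z_k$ and $Q_-z_m=v$. Thus $z_k=T_k\theta$ for some $\theta\in F_c$. So $Q_-T_m$ maps $F_c$ onto the range of $Q_-$, which proves the claim.

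The spaces $F_c$ increase with $c$, so $\bigcap_{c>b_i}F_c$ has dimension at least $i$. For $i=1,\dots,d$ in turn, choose a unit vector $x_i$ in this space orthogonal to $x_1,\dots,x_{i-1}$. For each $c>b_i$ there is a constant $C$ with

$$|\langle X,x_i\rangle|=|\langle N_kX,(N_k')^{-1}x_i\rangle|\le C2^{ck}\|N_kX\|\quad\text{for all }k.$$

Now (3.1) gives $P[|\langle X,x_i\rangle|>C2^{ck}]=O(2^{-k})$, so the moments of order $r<1/c$ are finite. Let $c\downarrow b_i$. ∎

We now turn to the matrix $M_n$. Inequalities between symmetric matrices are meant in the sense of quadratic forms.

**LEMMA 3.** *Almost surely, $\det M_n\ge n^{2\tau-o(1)}$ as $n\to\infty$.*

*Proof.* The support of $\phi$ contains a basis of $\mathbb R^d$, since otherwise $Y$, having no normal component, would lie in a hyperplane. Take small balls $U_1,\dots,U_d$ around these basis vectors, with $\phi$-null boundaries. For some $\delta>0$ we then have $\phi(U_i)>\delta$ for all $i$, and

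$$|\det(u_1,\dots,u_d)|\ge\delta\quad\text{whenever }u_1\in U_1,\dots,u_d\in U_d.$$

By (C), for large $k$ the probability that some $U_i$ contains none of the points $N_kX_t$, $t\le k2^k$, is at most

$$d(1-\delta2^{-k})^{k2^k}\le de^{-\delta k}.$$

By the Borel–Cantelli lemma, almost surely for all large $k$ each $U_i$ contains such a point $u_i$. These $d$ points are distinct, so for $k2^k\le n<(k+1)2^{k+1}$ we have $N_kM_nN_k'\ge\sum_iu_iu_i'$. Therefore

$$(\det N_k)^2\det M_n\ge\det(u_1,\dots,u_d)^2\ge\delta^2.$$

Since $k\sim\log_2n$, the lemma follows from (3.1). ∎

Define the symmetric matrix $D_n$ by $D_nx_i=n^{b_i}x_i$.

**LEMMA 4.** *Almost surely, for every $\varepsilon>0$ and all large $n$,*

$$n^{-\varepsilon}D_n^2\le M_n\le n^{\varepsilon}D_n^2. \tag{3.2}$$

*Proof.* Suppose that $0<r\le2$ and $E|\langle X,\theta\rangle|^r<\infty$. The subadditivity of $u\mapsto u^{r/2}$ and the strong law of large numbers give

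$$\theta'M_n\theta\le\Big(\sum_{t\le n}|\langle X_t,\theta\rangle|^r\Big)^{2/r}=O(n^{2/r})\quad\text{almost surely}. \tag{3.3}$$

Take $\theta=x_i$ and let $r\uparrow\rho_i$ along a sequence, to get $x_i'M_nx_i\le n^{2b_i+o(1)}$. Together with Lemma 3, this shows that the nonnegative definite matrix $W_n=D_n^{-1}M_nD_n^{-1}$ satisfies

$$\operatorname{tr}W_n\le n^{o(1)},\qquad\det W_n\ge n^{-o(1)}.$$

Every eigenvalue of $W_n$ lies between $\det W_n/(\operatorname{tr}W_n)^{d-1}$ and $\operatorname{tr}W_n$. Hence $n^{-\varepsilon}I\le W_n\le n^\varepsilon I$ for large $n$, which is (3.2). ∎

*Proof of Theorem 1.* By (B) we have $0<\rho_i<2$. The moments of order $r<\rho(\theta)$ are finite by Lemma 2, since $L^r$ is a vector space. Choose $i$ with $\rho_i=\rho(\theta)$ and $\langle\theta,x_i\rangle\ne0$. If a moment of order $r>\rho_i$ were finite, we could take $r\le2$. Then (3.2) and (3.3) would give

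$$n^{2/\rho_i-\varepsilon}\langle\theta,x_i\rangle^2\le\theta'M_n\theta=O(n^{2/r}),$$

which is false for small $\varepsilon$. ∎

*Proof of Theorem 2.* The $i$th smallest eigenvalue is a monotone function of a symmetric matrix. So (3.2) gives

$$n^{2b_i-\varepsilon}\le\lambda_{ni}\le n^{2b_i+\varepsilon}, \tag{3.4}$$

and $\varepsilon>0$ is arbitrary. ∎

*Proof of Theorem 3.* If $p=1$ then $\pi_{n1}=\pi_1=I$, so let $p\ge2$. By (3.2) we have both $M_n\ge n^{-\varepsilon}D_n^2$ and $M_n^{-1}\ge n^{-\varepsilon}D_n^{-2}$. Evaluate these quadratic forms at $\theta_{ni}$, and keep only the $l$th term on the right:

$$\lambda_{ni}\ge n^{2b_l-\varepsilon}\langle\theta_{ni},x_l\rangle^2,\qquad \lambda_{ni}^{-1}\ge n^{-2b_l-\varepsilon}\langle\theta_{ni},x_l\rangle^2.$$

With (3.4), these two inequalities yield

$$|\langle\theta_{ni},x_l\rangle|\le n^{\varepsilon-|b_i-b_l|}. \tag{3.5}$$

By the definition of the projections,

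$$\langle(\pi_{nj}-\pi_j)\theta_{ni},x_l\rangle=\big(\mathbf 1[\rho_i=\alpha_j]-\mathbf 1[\rho_l=\alpha_j]\big)\langle\theta_{ni},x_l\rangle.$$

This vanishes unless exactly one of $\rho_i,\rho_l$ equals $\alpha_j$, and in that case $|b_i-b_l|\ge\gamma_j$. Since both bases are orthonormal, $\|\pi_{nj}-\pi_j\|\le d\,n^{\varepsilon-\gamma_j}$ for all large $n$. ∎

*Proof of Theorem 4.* Theorem 3 gives $I_n\to\sum_j\pi_j^2=I$. Suppose that $\rho(\theta)=\alpha_j$. The vector $\pi_{nl}I_n\theta=\pi_{nl}\pi_l\theta$ is zero for $l>j$, and for $l=j$ it tends to $\pi_j\theta\ne0$. So for large $n$ the index $i$ that defines $\hat\rho_n(I_n\theta)$ has $\rho_i=\alpha_j$. Now apply Theorem 2. ∎

## 4. REMARKS

Lemmas 1 and 2 replace the structure theory that [10] quotes without proof. Their conclusions are known, and they are proved here so that nothing beyond (A)–(C) has to be assumed. The whole analysis of $M_n$ consists of Lemmas 3 and 4 and the deductions from (3.2).

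Several of the devices above are borrowed. The subadditivity step in (3.3) appears in the proof of Lemma 2 of [10], where it is applied to $\|X\|$. Playing upper bounds on growth rates against the growth of a determinant is the idea behind Lyapunov's notion of a regular linear system. Bounds like (3.4) and (3.5) for a matrix $DWD$, with $D$ diagonal and $W$ well conditioned, are known in numerical linear algebra; see Barlow and Demmel [2] and Demmel and Veselić [6]. For $p=2$, the rate in Theorem 3 is noted in [10, Section 5] as a rate in probability. The contribution of this paper is the direct route to (3.2) through Lemma 3, and the use of (3.2) to treat all of the eigenvectors together.

The exchange rate example in [10] has one estimated index close to 2, so limits with a normal component are also of interest. Theorems 2–4 hold for every full limit $Y$ in (2.1), with $\rho_i=1/b_i\le2$ and the basis of Lemma 2. In Theorem 1 one must then allow $\rho_1=2$, and assert divergence only when $\rho(\theta)<2$. The only proof that changes is that of Lemma 3, which is replaced by the following argument.

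Put $m=d2^k$ and $Z_t=N_k(X_{2t}-X_{2t-1})$ for $t\le m$. Divide these vectors into $d$ blocks of length $2^k$, and let $\Delta_k$ be the determinant of the $d$ block sums. Then $\Delta_k$ converges in law to the determinant of $d$ independent copies of the full vector $Y_1-Y_2$, which is not almost surely zero. Multiplying the $Z_t$ by independent random signs does not change the law of $\Delta_k$. The average of $\Delta_k^2$ over the signs is $\sum\det(Z_{t_1},\dots,Z_{t_d})^2$, where one index is taken from each block. By the Cauchy–Binet formula and the inequality $(x-y)(x-y)'\le2xx'+2yy'$, this average is at most

$$\det\sum_{t\le m}Z_tZ_t'\le 2^d(\det N_k)^2\det M_{2m}=:H_k.$$

Jensen's inequality gives $E\min(1,H_k)\ge E\min(1,\Delta_k^2)\ge2\delta$ for some $\delta>0$ and all large $k$. Hence $P[H_k\ge\delta]\ge\delta$. Since $M_{2mk}$ is a sum of $k$ independent copies of $M_{2m}$ and dominates each of them,

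$$P[2^d(\det N_k)^2\det M_{2mk}<\delta]\le(1-\delta)^k.$$

Lemma 3 now follows from the Borel–Cantelli lemma, (3.1), and the monotonicity of $\det M_n$ in $n$.
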